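# On divergence of spline approximations in elliptic shape optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eppler, Harbrecht, and Schneider proved existence and quasi-optimality of Ritz–Galerkin approximations to stable optimal shapes under a condition that couples an inverse estimate to the approximation order. We study how far this condition can be relaxed for the planar exterior Bernoulli problem with smooth star-shaped boundaries and a nonconstant optimal radial function. For every degree $p\ge1$ we construct nested spline spaces in which the unique Ritz–Galerkin solutions converge uniformly but are unbounded in the energy space $H^{1/2}$. We also find the exact order of the worst-case error among meshes with element lengths in $[\varepsilon,h]$ and B-spline supports of length at least $h^\theta$, where $1<\theta<p+1/2$, $\varepsilon\le h^\beta$, and $\beta>\theta$. It is $h^{p+1/2}(1+|\log\varepsilon|^{1/2}/|\log h|)$ in $H^{1/2}$, and $h^{p+1/2}\varepsilon^{1/2-k}/|\log h|$ in $H^k$ for $1/2<k\le p$.

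**Key words.** shape optimization, two norm discrepancy, Ritz–Galerkin method, splines, lower bounds

**AMS subject classifications.** 49Q10, 49M25, 65N15, 41A15

## 1. Introduction

Optimal shapes are often computed by minimizing the objective over a finite dimensional space of boundary parametrizations. The analysis of this method is complicated by the two norm discrepancy. The objective is twice differentiable in a space $X$ of smooth functions, while its Hessian is coercive only in a larger space $H^s$; see [4, 5].

Eppler, Harbrecht, and Schneider [6] overcame this difficulty with an inverse estimate. Their Theorem 3.7 yields a discrete stationary shape in a small $X$-ball around the optimizer $r^\star$, and their Theorem 3.9 shows that it is quasi-optimal in $H^s$. For their free boundary problem, $s=1/2$ and $X=C^{2,\alpha}$. Take cubic splines with element lengths between $\varepsilon$ and $h$, and the usual inverse estimate. Their hypotheses (V1)–(V4) then require

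$$h^{7/2}\varepsilon^{1/2-k}\to0\quad\text{for some }k\text{ with }H^k\subset X.\tag{1.1}$$

Since $k>5/2$, this forces $\varepsilon\ge h^{7/4}$ for small $h$. Céa's lemma for linear problems needs no mesh condition, so one may suspect that (1.1) belongs only to the proof.

Later work includes error estimates for regularized problems with a discretized state [8, 11] and stability results in weaker spaces $X$ [5]. The recent analysis of a spline-based shape gradient flow in [10] assumes quasi-uniformly spaced control points. We know of no earlier result showing that a mesh condition is necessary for the theorems of [6].

We prove that one is necessary for the Bernoulli problem of [6, subsection 2.3]. Assume that the boundaries are smooth and star-shaped and that $r^\star$ is not constant. Every space of splines of degree $p$ then contains exactly one stationary shape $r_{\mathcal T}$. Fix $1<\theta<p+1/2$ and $\beta>\theta$, and let $\varepsilon\le h^\beta$ with $h$ small. Over all meshes $\mathcal T$ with element lengths in $[\varepsilon,h]$ and B-spline supports of length at least $h^\theta$, we obtain

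$$\sup_{\mathcal T}\|r_{\mathcal T}-r^\star\|_{H^k}\sim\mu_k:=
\begin{cases}
h^{p+1/2}\Big(1+\dfrac{\sqrt{|\log\varepsilon|}}{|\log h|}\Big),&k=\tfrac12,\\[2ex]
\dfrac{h^{p+1/2}\,\varepsilon^{1/2-k}}{|\log h|},&\tfrac12<k\le p.
\end{cases}\tag{1.2}$$

The lower bounds hold on meshes whose B-spline supports all have length comparable to $h$. For cubic splines in the above class, the consequences are as follows.

- With $X=H^k$, condition (1.1) for convergence in $X$ can be relaxed by exactly one factor $|\log h|$.
- With $X=C^{2,\alpha}$, already $\varepsilon=h^2$ can drive the stationary shapes out of every ball.
- The optimal rate in the energy norm survives much longer. It is guaranteed exactly when $\varepsilon\ge\exp(-C|\log h|^2)$.
- For sufficiently small $\varepsilon$, the energy error can tend to infinity along nested trial spaces.

Heuristically, the mechanism is the following. A cluster of $p+1$ knots lets a spline form a step of height $d$ and width about $\varepsilon$. The Hessian charges about $d^2\log(h/\varepsilon)$ for this step, so a linear method suppresses it as $\varepsilon\to0$. The true objective charges only about $d^2\log(h/\max\{d,\varepsilon\})$, because a vertical piece of boundary has finite energy. The steps therefore persist, and their $H^{1/2}$-norm grows without bound.

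Section 2 derives an expansion of the objective that can handle steep boundaries. Section 3 proves existence, uniqueness, and the upper bounds. Section 4 contains the lower bounds and the divergent examples. The state equation is solved exactly throughout.

## 2. Model problem and background

### 2.1. The free boundary problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $r_\Sigma\in C^\infty(\mathbb T)$ be positive, and put $\mathcal U=\{r\in W^{1,\infty}(\mathbb T):r>r_\Sigma\}$. For $r\in\mathcal U$, let $\Omega_r$ be the domain between the curves $\Sigma$ and $\Gamma_r$ with radial functions $r_\Sigma$ and $r$. We consider

$$J(r)=\int_{\Omega_r}\big(|\nabla u|^2+1\big)\,d\mathbf x\to\min,\qquad \Delta u=0\text{ in }\Omega_r,\quad u|_\Sigma=1,\quad u|_{\Gamma_r}=0.\tag{2.1}$$

Our standing assumption is:

**(H)** There is a nonconstant $r^\star\in\mathcal U\cap C^\infty(\mathbb T)$ whose state satisfies $|\nabla u|=1$ on $\Gamma_{r^\star}$.

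For example, take circles of radii $\exp(-1)$ and $1$ around a point $\mathbf x_0$ with $0<|\mathbf x_0|<\exp(-1)$, and $u=-\log|\mathbf x-\mathbf x_0|$. According to [6, subsections 2.3 and 3.2], this example satisfies assumptions (A1)–(A4) of that paper with $s=1/2$ and $X=C^{2,\alpha}$. It therefore also satisfies them with $X=H^k\subset C^{2,\alpha}$. Our proofs use only (H).

We write $\|\cdot\|_k$ for the $H^k(\mathbb T)$-norm, $(\cdot,\cdot)$ for the $L^2$-product, and $\omega(g,t)=\|g(\cdot+t)-g\|_0$. For $0<k<1$,

$$\|g\|_k^2\sim\|g\|_0^2+\iint_{\mathbb T^2}\frac{|g(x)-g(y)|^2}{|x-y|^{1+2k}}\,dx\,dy=\|g\|_0^2+2\int_0^\pi\frac{\omega(g,t)^2}{t^{1+2k}}\,dt.\tag{2.2}$$

### 2.2. Convexity

We parametrize the level lines of the state. This device goes back to Friedrichs [7]. The resulting inequality for the capacity is known from radial averaging; see [2].

Use the conformal coordinates $\mathbf x=\exp(y)(\cos x,\sin x)$. Comparing $u(x,y+t)$ with $u(x,y)$ gives $u_y\le0$, and the strong maximum principle gives $u_y<0$. Hence $u(x,\psi(x,z))=1-z$ defines a function $\psi$ on the closure of $Z=\mathbb T\times(0,1)$.

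This function belongs to the class $\Psi(r)$ of all $\psi\in C(\overline Z)$ that are locally Lipschitz in $Z$, have $\psi_z$ locally bounded below by positive constants, and satisfy $\psi(\cdot,0)=\log r_\Sigma$ and $\psi(\cdot,1)=\log r$. Conversely, each $\psi\in\Psi(r)$ defines a function with the boundary values of $u$ and gradient $(\psi_x,-1)/\psi_z$. Dirichlet's principle yields

$$\operatorname{cap}(r):=\int_{\Omega_r}|\nabla u|^2=\min_{\psi\in\Psi(r)}\int_ZF(\nabla\psi),\qquad F(\xi)=\frac{1+\xi_1^2}{\xi_2}.\tag{2.3}$$

Competitors of finite energy lie in $W^{1,1}(Z)$, since $|\psi_x|\le\psi_z+\psi_x^2/\psi_z$.

**Lemma 2.1.** *The functional $J$ is strictly convex on $\mathcal U$. If $\tilde r\le r$ both belong to $\mathcal U$, then*

$$J(r)\le J(\tilde r)+\|r\|_\infty\|r-\tilde r\|_{L^1}.\tag{2.4}$$

*Proof.* As $F$ is convex for $\xi_2>0$, the capacity is a convex function of $\log r$. Extending states by zero shows that it is nonincreasing. Since the logarithm is concave, the capacity is also convex in $r$. Both claims follow from $J(r)=\operatorname{cap}(r)+\frac12\int(r^2-r_\Sigma^2)$. ∎

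### 2.3. The shape Hessian

Let $\psi^\star$ be the minimizer in (2.3) for $r^\star$, and put $\zeta=\nabla\psi^\star$. By elliptic regularity and Hopf's lemma, $\zeta$ is smooth and $\zeta_2>0$ on $\overline Z$. A direct computation gives

$$W(\xi):=F(\zeta+\xi)-F(\zeta)-F'(\zeta)\cdot\xi=\frac{A\xi\cdot\xi}{1+\xi_2/\zeta_2},\qquad A\xi\cdot\xi:=\frac{\xi_2^2+(\zeta_2\xi_1-\zeta_1\xi_2)^2}{\zeta_2^3}.$$

The symmetric matrix $A$ is smooth and uniformly positive definite. We have $\operatorname{div}F'(\zeta)=0$, and (H) gives $F_{\xi_2}(\zeta)=-(r^\star)^2$ at $z=1$. Put $\nu(t)=\log(1+t)-t$. Integration by parts gives the exact formula

$$D(e):=J(r^\star+e)-J(r^\star)=\min_v\int_ZW(\nabla v)+\int_{\mathbb T}\Phi(e),\qquad\Phi(e)=\tfrac12e^2-(r^\star)^2\nu(e/r^\star).\tag{2.5}$$

Here $\psi^\star+v$ runs through the functions of finite energy in $\Psi(r^\star+e)$. Thus $v(\cdot,0)=0$ and $v(\cdot,1)=e/r^\star+\nu(e/r^\star)$. Note that $\Phi''\ge1$ and $\Phi(e)=e^2+O(|e|^3)$.

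Let $\mathcal Hf$ solve $\operatorname{div}(A\nabla\mathcal Hf)=0$ in $Z$, with values $0$ at $z=0$ and $f/r^\star$ at $z=1$. Define

$$a(f,g)=\int_ZA\nabla\mathcal Hf\cdot\nabla\mathcal Hg+(f,g),\qquad \Lambda f=\frac{(A\nabla\mathcal Hf)_2(\cdot,1)}{r^\star}+f.$$

Then $a(f,f)\sim\|f\|_{1/2}^2$, and $a(f,g)=(\Lambda f,g)$ for smooth $f$. Proposition 2.4 below shows that $2a$ is the shape Hessian at $r^\star$.

The next estimate follows from the classical Rellich identity. Weighted bounds of this kind for boundary integral operators appear in [1].

**Lemma 2.2.** *For $f\in H^1$ and every Lipschitz weight $\rho\ge0$,*

$$\int\rho|\Lambda f|^2\lesssim\int\rho|f'|^2+\|\rho\|_{W^{1,\infty}}\|f\|_{1/2}^2.\tag{2.6}$$

*Moreover, $|a(f,g)|\lesssim\|f\|_k\|g\|_{1-k}$ for $0\le k\le1$.*

*Proof.* For smooth $f$, the function $w=\mathcal Hf$ satisfies

$$\operatorname{div}(2w_zA\nabla w)-\partial_z(A\nabla w\cdot\nabla w)=-A_z\nabla w\cdot\nabla w.$$

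Multiply by $z\rho(x)$ and integrate by parts. The boundary term is $\int\rho(A_{22}w_z^2-A_{11}w_x^2)$ at $z=1$. The volume terms are $O(\|\rho\|_{W^{1,\infty}}\|f\|_{1/2}^2)$. This proves (2.6), which extends by density. Taking $\rho=1$ gives the last claim for $k=1$. Symmetry and interpolation give the other cases. ∎

### 2.4. Steep perturbations

We use two weaker substitutes for the squared energy norm:

$$\mathcal K(g)=\inf_{g=g_1+g_2}\big\{\|g_1\|_{1/2}^2+\|g_2\|_{L^1}\big\},\qquad[g]^2=\iint_{\mathbb T^2}\min\Big\{1,\frac{|g(x)-g(y)|^2}{|x-y|^2}\Big\}\,dx\,dy.$$

Both are subadditive up to a factor $2$. Also, $\mathcal K(bg)\lesssim\mathcal K(g)$ if $\|b\|_{W^{1,\infty}}\lesssim1$. From $\int_{\mathbb R}\min\{1,c^2/t^2\}\,dt=4|c|$ we obtain $[g]^2\lesssim\|g\|_{L^1}$, and hence

$$[g]^2\lesssim\mathcal K(g).\tag{2.7}$$

Put $\Theta(t)=\min\{t,t^2\}$. Let $\varphi$ be a standard mollifier and $\varphi_t=t^{-1}\varphi(\cdot/t)$.

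**Lemma 2.3.** *If $w\in W^{1,1}(Z)$ vanishes at $z=0$, then $\mathcal K(w(\cdot,1))\lesssim\int_Z\Theta(|\nabla w|)$.*

*Proof.* For vector fields $G$, set

$$\mathsf TG(x)=\int_0^1\!\!\int_{\mathbb R}\varphi(\sigma)\,(G_2-\sigma G_1)(x+\sigma t,1-t)\,d\sigma\,dt.$$

Then $\mathsf T\nabla w=w(\cdot,1)$, and $\mathsf T:L^1(Z)\to L^1$ is bounded. The $n$th Fourier coefficient of $\mathsf TG$ has modulus at most $C\int_0^1(1+|n|t)^{-1}|\widehat G(n,1-t)|\,dt$. By the Cauchy–Schwarz inequality, $\mathsf T:L^2(Z)\to H^{1/2}$ is bounded too. Now split $\nabla w$ according to whether $|\nabla w|\le1$. ∎

**Proposition 2.4.** *There are constants $\kappa_0\in(0,1)$ and $c,C>0$ such that the following holds whenever $f$ is smooth and $\|\nabla\mathcal Hf\|_\infty\le\kappa\le\kappa_0$.*

(i) *If $r^\star+f+g\in\mathcal U$, then*
$$D(f+g)\ge a(f,f)+2a(f,g)+c\big(\mathcal K(g)+\|g\|_0^2\big)-C\kappa\|f\|_{1/2}^2.$$

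(ii) *If $\|g\|_\infty\le\kappa$ and $\|g'\|_\infty\le\kappa_0$, then*
$$D(f+g)\le a(f,f)+2a(f,g)+C\|g\|_{1/2}^2+C\kappa\|f\|_{1/2}^2.$$

*Proof.* Put $P=\nabla\mathcal Hf$ and $e=f+g$. Note that $\|f\|_{W^{1,\infty}}\lesssim\kappa$.

(i) With $m=1+\xi_2/\zeta_2>0$, we have

$$W(\xi)=2AP\cdot\xi-m\,AP\cdot P+m^{-1}A(\xi-mP)\cdot(\xi-mP).$$

Let $t=|\xi-P|$, so that $|m-1|\lesssim t+|P|$. For small $\kappa_0$, it follows that

$$m\lesssim1+t,\qquad|\xi-mP|\ge t/2-C|P|^2,\qquad|m-1||P|^2\lesssim|P|\Theta(t)+|P|^3.$$

Consequently,

$$W(\xi)\ge2AP\cdot\xi-AP\cdot P+c\,\Theta(|\xi-P|)-C|P|^3.$$

Let $v$ attain the minimum in (2.5). Since $1+e/r^\star\ge r_\Sigma/r^\star$, we have $|\nu(e/r^\star)|\lesssim e^2$. Thus

$$\int_ZAP\cdot\nabla v=a(f,e)-(f,e)+O(\kappa\|e\|_0^2).$$

Furthermore, $\Phi''\ge1$ gives $\Phi(e)\ge f^2+2fg+g^2/2-C\kappa(f^2+g^2)$. Applying Lemma 2.3 to $v-\mathcal Hf$, we arrive at

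$$D(e)\ge a(f,f)+2a(f,g)+c\,\mathcal K(\chi)+\tfrac14\|g\|_0^2-C\kappa\|f\|_{1/2}^2,$$

where $\chi=\log(1+e/r^\star)-f/r^\star$. Finally,

$$g=(r^\star+f)\Big\{\chi-\nu\Big(\frac f{r^\star}\Big)-\nu\Big(\frac g{r^\star+f}\Big)\Big\}.$$

The middle term in braces has $H^{1/2}$-norm $O(\kappa\|f\|_{1/2})$, and the last is pointwise $O(g^2)$. Hence $\mathcal K(g)\lesssim\mathcal K(\chi)+\kappa^2\|f\|_{1/2}^2+\|g\|_0^2$, which proves (i).

(ii) Put $\tilde g=g/r^\star+\nu(e/r^\star)$ and $w(\cdot,z)=z\,\varphi_{1-z}*\tilde g$. Then

$$\|\nabla w\|_\infty\lesssim\kappa_0,\qquad\|\nabla w\|_{L^2(Z)}\lesssim\|\tilde g\|_{1/2},\qquad\|\nu(e/r^\star)\|_{1/2}\lesssim\kappa\|e\|_{1/2}.$$

For small $\kappa_0$, the function $v=\mathcal Hf+w$ is admissible in (2.5), and

$$W(\nabla v)\le AP\cdot P+2AP\cdot\nabla w+C|P|^3+C|\nabla w|^2.$$

Here $\int_ZAP\cdot\nabla w=a(f,g)-(f,g)+O(\kappa\|f\|_{1/2}\|e\|_{1/2})$. Together with $\Phi(e)\le(1+C\kappa)e^2$, this proves (ii). ∎

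## 3. Approximation theory on nonuniform meshes

### 3.1. Discretization and existence of approximate solutions

Fix $p\ge1$. A mesh $\mathcal T$ is a finite set of distinct knots $t_i\in\mathbb T$, numbered cyclically. Let $V(\mathcal T)$ be the space of $C^{p-1}$ splines of degree $p$ on $\mathcal T$. The Ritz–Galerkin problem is to find $r_{\mathcal T}\in V(\mathcal T)\cap\mathcal U$ with

$$\nabla J(r_{\mathcal T})[s]=0\quad\text{for all }s\in V(\mathcal T).\tag{3.1}$$

These directional derivatives exist by the usual bi-Lipschitz transformation to a fixed domain.

All elements have length at most $h$, and we abbreviate

$$\mathcal E=h^{p+1/2},\qquad L=|\log h|,\qquad e=r_{\mathcal T}-r^\star.$$

Constants may depend on the problem, on $p$, on the exponents $\theta,\beta$ below, and on the index of the norm. They never depend on $h$, $\varepsilon$, or the mesh. All estimates are stated for $h\le h_0$, where $h_0$ has the same dependencies. The letter $\gamma$ denotes a positive exponent of this kind, which may decrease from line to line.

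We call $f$ *flat* if $\|f\|_{1/2}\lesssim\mathcal E$ and $\|f\|_{W^{1,\infty}}\lesssim h^\gamma$.

**Lemma 3.1.** *Let $f$ be flat. If $r^\star+f+g\in\mathcal U$ and $\|g\|_{1/4}\lesssim1$, then*

$$D(f+g)\ge a(f,f)+2a(f,g)+c\,\mathcal K(g)-Ch^\gamma\mathcal E^2.\tag{3.2}$$

*If $\|g\|_\infty\lesssim h^\gamma$ and $\|g'\|_\infty\le\kappa_0/2$, then*

$$D(f+g)\le a(f,f)+2a(f,g)+C\|g\|_{1/2}^2+Ch^\gamma\mathcal E^2.\tag{3.3}$$

*Proof.* Let $\tilde f=\varphi_\sigma*f$ with $\sigma=h^{8p+8}$. Then $\|f-\tilde f\|_{3/4}\lesssim\sigma^{1/4}=h\mathcal E^2$. For every $\alpha\in(0,1)$, the Schauder estimate [9, Theorem 8.33] and the maximum principle give

$$\|\nabla\mathcal H\tilde f\|_\infty\lesssim\|\tilde f\|_{C^{1,\alpha}}\lesssim h^\gamma\sigma^{-\alpha}.$$

For small fixed $\alpha$, this is a positive power of $h$. Apply Proposition 2.4 to $\tilde f$ and $g+f-\tilde f$. The resulting changes are $O(h\mathcal E^2)$, because $|a(f-\tilde f,g)|\lesssim\|f-\tilde f\|_{3/4}\|g\|_{1/4}$ and $\mathcal K(g+f-\tilde f)\ge\frac12\mathcal K(g)-\|f-\tilde f\|_{1/2}^2$. ∎

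Every mesh contains a submesh with element lengths in $[h,3h]$. Quasi-interpolation on this submesh [3] provides $q\in V(\mathcal T)$ with

$$\|q-r^\star\|_{W^{j,\infty}}\lesssim h^{p+1-j},\qquad j=0,\dots,p.\tag{3.4}$$

In particular, $q-r^\star$ is flat.

**Theorem 3.2.** *On every mesh, (3.1) has exactly one solution, and it minimizes $J$ over $V(\mathcal T)\cap\mathcal U$. For $h\le h_0$,*

$$\mathcal K(e)+\|e\|_0^2\lesssim\mathcal E^2.\tag{3.5}$$

*Proof.* A minimizing sequence is bounded in $L^2$, so a subsequence converges to a spline $r\ge r_\Sigma$. The Cauchy–Schwarz inequality in $y$ gives $\operatorname{cap}(\tilde r)\ge\int1/\log(\tilde r/r_\Sigma)$ for all $\tilde r\in\mathcal U$. By Fatou's lemma, this integral is finite for $r$. As $r$ is Lipschitz, it cannot touch $r_\Sigma$.

A finite convex function on an open subset of $V(\mathcal T)$ is continuous, so $r$ is a minimizer. By strict convexity, it is the only stationary point. Now (3.3) gives $D(e)\le D(q-r^\star)\lesssim\mathcal E^2$. Proposition 2.4(i) with $f=0$ yields (3.5). ∎

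### 3.2. Assumptions on the mesh

Fix $1<\theta<p+1/2$ and $\beta>\theta$, and let $0<\varepsilon\le h^\beta$. From now on we assume, for all $i$,

**(M1)** $\ \varepsilon\le t_{i+1}-t_i\le h$,

**(M2)** $\ t_{i+p+1}-t_i\ge\delta:=h^\theta$.

Let $B_i$ be the B-splines, normalized to sum to one, with supports $I_i=[t_i,t_{i+p+1}]$. For $s=\sum c_iB_i$ we use two facts that hold on every mesh [3]:

$$|c_i|\lesssim\frac1{|I_i|}\int_{I_i}|s|,\qquad s'=\sum_i\Delta_i(s)M_i,\quad\Delta_i(s):=c_i-c_{i-1}.\tag{3.6}$$

Here $M_i$ is the B-spline of degree $p-1$ with support $T_i=[t_i,t_{i+p}]$ and integral one. It satisfies $0\le M_i\le p/|T_i|$.

Fix $\theta'$ with $\theta<\theta'<\min\{\beta,p+1/2\}$, and put $\tau=h^{\theta'}$. Then $\varepsilon,\mathcal E\le h^\gamma\tau$ and $\tau\le h^\gamma\delta$. We call $T_i$ a *cluster* if $|T_i|\le\tau$. Let $\mathcal I$ be the set of these indices, and define

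$$|\Delta(s)|^2=\sum_i\Delta_i(s)^2,\qquad d(s)^2=\sum_{i\in\mathcal I}\Delta_i(s)^2,\qquad m_i(s)=\max_{0<|j-i|\le p}|\Delta_j(s)|.$$

The quantity $d(s)$ measures the heights of the steps of $s$.

For $i\in\mathcal I$, let $K_i^-$ and $K_i^+$ be the elements immediately left and right of $T_i$. By (M2), $\ell_i:=\min|K_i^\pm|\ge\delta/2$. Every $T_j$ with $0<|j-i|\le p$ contains one of these two elements, so it is not a cluster. By (3.6),

$$|s'-\Delta_i(s)M_i|\lesssim m_i(s)/\ell_i\quad\text{on }U_i:=K_i^-\cup T_i\cup K_i^+.\tag{3.7}$$

Integration gives

$$\frac{s(y)-s(x)}{y-x}=\frac{\Delta_i(s)}{y-x}+O\Big(\frac{m_i(s)}{\ell_i}\Big),\qquad x\in K_i^-,\ y\in K_i^+.\tag{3.8}$$

**Lemma 3.3.** *Let $s\in V(\mathcal T)$.*

(i) *If $\mathcal K(s)\lesssim\mathcal E^2$, then $|\Delta(s)|\lesssim\mathcal E$.*

(ii) *If $d(s)\le\tau$, then $L\,d(s)^2\lesssim\mathcal K(s)+|\Delta(s)|^2$.*

*Proof.* (i) For an interval $I$, let $\operatorname{mo}(I)=|I|^{-1}\int_I|s-s_I|$, where $s_I$ is the mean value. If $s=g_1+g_2$, then

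$$\operatorname{mo}(I)\le|g_1|_{H^{1/2}(I)}+2\|g_2\|_{L^1(I)}/|I|.$$

For a family of intervals of length at least $\delta$ with bounded overlap, this gives $\sum\operatorname{mo}(I)^2\lesssim\mathcal E^2+\mathcal E^4/\delta^2\lesssim\mathcal E^2$. It remains to bound $\Delta_i(s)$ by at most two such terms with $I\subset I_{i-1}\cup I_i$.

By symmetry, assume $|I_{i-1}|\le|I_i|$. If $|I_i|\le2|I_{i-1}|$, apply (3.6) to $s$ minus a constant to get $|\Delta_i(s)|\lesssim\operatorname{mo}(I_{i-1}\cup I_i)$.

Otherwise, the last element $K$ of $I_i$ is longer than $I_{i-1}$. Let $K'$ be its initial part of length $|I_{i-1}|$, and put $b=s_{K'}$. The mean of $|s-b|$ over $I_{i-1}$ is $O(\operatorname{mo}(I_{i-1}\cup K'))$. Since $s|_K$ is a polynomial, $\max_K|s-b|\lesssim\operatorname{mo}(K)$. Hence (3.6) gives

$$|c_{i-1}-b|+|c_i-b|\lesssim\operatorname{mo}(I_{i-1}\cup K')+\operatorname{mo}(K).$$

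(ii) The squares $Q_i=(t_i-\delta/2,t_i)\times(t_{i+p},t_{i+p}+\delta/2)$, $i\in\mathcal I$, are disjoint. Since $|T_i|\le\tau$ and $|\Delta_i(s)|\le\tau$,

$$\iint_{Q_i}\min\Big\{1,\frac{\Delta_i(s)^2}{(y-x)^2}\Big\}\,dx\,dy\gtrsim\Delta_i(s)^2\log\frac\delta\tau\sim L\,\Delta_i(s)^2.$$

By (3.8), the sum of the left-hand sides is at most $C([s]^2+|\Delta(s)|^2)$. Apply (2.7). ∎

### 3.3. Upper bounds

**Theorem 3.4.** *Assume (H), (M1), and (M2), with parameters as in subsection 3.2. Then $\|e\|_k\lesssim\mu_k$ for $1/2\le k\le p$, with $\mu_k$ from (1.2). Moreover,*

$$\|e\|_\infty\lesssim h^\gamma,\qquad\|e\|_k\lesssim\mathcal E\quad(0\le k<1/2).\tag{3.9}$$

*Proof.* Put $s=r_{\mathcal T}-q$ and $d=d(s)$. By (3.4), (3.5), and Lemma 3.3,

$$\|s\|_0^2+[s]^2+|\Delta(s)|^2+Ld^2\lesssim\mathcal E^2.\tag{3.10}$$

The main task is to improve the last bound to $Ld\lesssim\mathcal E$.

(i) *Removing the steps.* For $i\in\mathcal I$, put $b_i=B_i$ if $|K_i^+|\le|K_i^-|$, and $b_i=-B_{i-1}$ otherwise. Thus $b_i$ is supported on $T_i$ and its shorter neighbor. Define

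$$w=\sum_{i\in\mathcal I}\Delta_i(s)b_i,\qquad\tilde s=s-w,\qquad f=e-w=q-r^\star+\tilde s.$$

Then $\Delta_i(\tilde s)=0$ for $i\in\mathcal I$, $d(w)=d$, and $|\Delta(w)|\lesssim d$. The $b_i$ have bounded overlap and satisfy $|b_i|\le1$, $\|b_i'\|_{L^1}\le2$, and $|b_i'|\lesssim1/\varepsilon$. Therefore

$$\|w\|_\infty\lesssim d,\qquad\omega(w,t)^2\lesssim d^2\min\{t,t^2/\varepsilon\}.\tag{3.11}$$

(ii) *The function $f$ is flat.* Only those $M_j$ with $|T_j|>\tau$ contribute to $\tilde s'$. Hence

$$\|\tilde s'\|_\infty\lesssim\mathcal E/\tau\le h^\gamma,\qquad\|\tilde s'\|_0^2\lesssim\mathcal E^2/\tau.\tag{3.12}$$

By (M2) and (3.6), $|s(x+t)-s(x)|\le C\mathcal E(1+t/\delta)$. For $t\ge\tau$ this is at most $t$, so the truncation in $[s]$ is inactive there. It follows that

$$\int_0^\pi\frac{\omega(\tilde s,t)^2}{t^2}\,dt\lesssim\tau\|\tilde s'\|_0^2+[s]^2+\int_\tau^\pi\frac{\omega(w,t)^2}{t^2}\,dt\lesssim\mathcal E^2+Ld^2\lesssim\mathcal E^2.$$

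Together with $\|\tilde s\|_0\lesssim\mathcal E$, this shows that $\tilde s$ and $f$ are flat. In particular, $r^\star+f\in V(\mathcal T)\cap\mathcal U$.

(iii) *The heights of the steps.* Let $\rho_i=(\ell_i-\operatorname{dist}(\cdot,T_i))_+$ and $\rho=\sum_{i\in\mathcal I}\rho_i$. Then $\rho_i$ is supported in $U_i$, $\int\rho_i\lesssim\ell_i^2$, $\rho\lesssim h$, and $|\rho'|\lesssim1$.

On the shorter neighbor of $T_i$, the function $b_i$ is a bounded polynomial that vanishes at the far end. Thus $|b_i|\lesssim\rho_i/\ell_i$ everywhere, and

$$\int_{\{\rho>0\}}w^2/\rho\lesssim d^2.$$

By (3.4) and (3.7),

$$\int\rho|f'|^2\lesssim h^{2p+1}+\sum_{i\in\mathcal I}m_i(\tilde s)^2\lesssim\mathcal E^2.$$

Hence (2.6) gives $|a(f,w)|=|(\Lambda f,w)|\lesssim\mathcal Ed$. Now combine the minimality of $r_{\mathcal T}$, (3.2) with $g=w$, (3.3) with $g=0$, and Lemma 3.3(ii):

$$0\ge D(f+w)-D(f)\ge(cL-C)d^2-C\mathcal Ed-Ch^\gamma\mathcal E^2.$$

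Therefore $d\lesssim\mathcal E/L$.

(iv) *The norms.* By (2.2) and (3.11),

$$\|w\|_k\lesssim\begin{cases}d,&0\le k<1/2,\\ d\sqrt{|\log\varepsilon|},&k=1/2,\\ d\,\varepsilon^{1/2-k},&1/2<k\le1.\end{cases}$$

Since $f$ is flat, this proves (3.9) and the case $k=1/2$. For $1/2<k\le1$, interpolation and (3.12) give $\|\tilde s\|_k\lesssim\mathcal E\tau^{1/2-k}\lesssim\mu_k$. Thus $\|s\|_k\lesssim\mu_k$. The elementwise inverse estimate $\|s\|_p\lesssim\varepsilon^{1-p}\|s\|_1$ and interpolation extend this to $k\le p$. Finally, $\|q-r^\star\|_k\lesssim\mathcal Eh^{1/2-k}\lesssim\mu_k$. ∎

## 4. Lower bounds

Since $r^\star$ is periodic and nonconstant, $|(r^\star)^{(p+1)}|\ge c$ on some arc $\Xi$. Every continuous piecewise polynomial $s$ of degree $p$ therefore satisfies

$$\|s-r^\star\|_{1/2}^2\gtrsim\sum_{K\subset\Xi}|K|^{-1}\min_{b\in\mathbb R}\|s-r^\star-b\|_{L^2(K)}^2\gtrsim\sum_{K\subset\Xi}|K|^{2p+2},\tag{4.1}$$

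where $K$ runs through its elements. The first inequality comes from (2.2). The second follows by taking differences of order $p+1$ with step $|K|/(2p+2)$.

### 4.1. A mesh on which jumps lower the energy

For a mesh $\mathcal P$, let $S^{-1}(\mathcal P)$ be the space of all piecewise polynomials of degree $p$, and let $S^0(\mathcal P)$ be its subspace of continuous functions. We need a Galerkin residual that is far from orthogonal to $S^{-1}(\mathcal P)$. We find one by moving the nodes, which to first order adds a discontinuous function.

**Lemma 4.1.** *Let $\mathcal Q\subset\mathbb T$ be a finite set, possibly empty, with mutual distances at least $h$. There is a mesh $\mathcal P\supset\mathcal Q$ with element lengths in $[ch,h]$ and the following properties. Let $s_0$ be the $a$-orthogonal projection of $r^\star$ onto $S^0(\mathcal P)$, and put $f_0=s_0-r^\star$. Then*

$$\|f_0\|_{1/2}\lesssim\mathcal E,\qquad\sum_K\|f_0'\|_{L^\infty(K)}^2\lesssim\mathcal E^2/h^2,\qquad\|f_0\|_1+\|\Lambda f_0\|_0\lesssim h^p,\tag{4.2}$$

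*and some $g\in S^{-1}(\mathcal P)$ satisfies*

$$\|g\|_0=h^{p+1},\qquad(\Lambda f_0,g)\le-c\,\mathcal E^2.\tag{4.3}$$

*The constants do not depend on $\mathcal Q$.*

*Proof.* Refine $\mathcal Q$ to a partition into cells $[X,X+H]$ with $h/2\le H\le h$. For an integer $n$ and $\lambda\in[1/2,1]$, let $\mathcal P_\lambda$ have the nodes $X+\lambda Hj/n$, $0\le j<n$, in each cell. Let $s_\lambda$ be the corresponding projection. Put $f_\lambda=s_\lambda-r^\star$ and $G(\lambda)=a(f_\lambda,f_\lambda)$.

Each cell contains an element of $\mathcal P_{1/2}$ of length at least $h/4$, so $G(1/2)\ge c\mathcal E^2$ by (4.1). Lagrange interpolation gives $G(1)\le Cn^{-2p-1}\mathcal E^2$. Both constants are independent of $n$. We may thus fix $n$ such that

$$G(1/2)-G(1)\gtrsim\mathcal E^2.\tag{4.4}$$

The elements of $\mathcal P_\lambda$ have lengths in $[h/(4n),h]$. The bounds (4.2) hold for every $f_\lambda$. To see this, compare $s_\lambda$ with the Lagrange interpolant, use $h\|\pi'\|_{L^\infty(K)}\lesssim|\pi|_{H^{1/2}(K)}$ for polynomials $\pi$, and apply Lemma 2.2.

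Let $R$ be the supremum over $\lambda$ of the norm of the $L^2$-projection of $\Lambda f_\lambda$ onto $S^{-1}(\mathcal P_\lambda)$. It remains to prove $R\gtrsim h^p$. Below, $C(h)$ denotes constants that may depend on $h$ but not on $\lambda$ or $t$.

Replace $\lambda$ by $\lambda-t$ with small $t>0$. Each node $x_j$ moves to some $\tilde x_j\in[x_j-th,x_j]$. Let $\pi_j$ be the polynomial piece of $s_\lambda$ on $[x_j,x_{j+1}]$, and put $y_j=(\pi_{j-1}-\pi_j)(\tilde x_j)$. The function $s_\lambda$ is continuous, and $s_\lambda'$ has the same jumps as $f_\lambda'$. Taylor's formula and (4.2) thus give

$$\Big(\sum_jy_j^2\Big)^{1/2}\le Ct\mathcal E+C(h)t^2.$$

Let $l_j$ be affine with $l_j(\tilde x_j)=y_j$ and $l_j(\tilde x_{j+1})=0$. The pieces $\pi_j+l_j$ on $[\tilde x_j,\tilde x_{j+1}]$ form a function $s_\lambda+v\in S^0(\mathcal P_{\lambda-t})$. The pieces $l_j$ on $[x_j,x_{j+1}]$ form a function $l\in S^{-1}(\mathcal P_\lambda)$ with $\|l\|_0\le Cth^{p+1}+C(h)t^2$.

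Outside the intervals $[\tilde x_j,x_j]$ we have $v=l$. Inside them, $|v|+|l|\le C(h)t$ and $|v'|\le C(h)$. Consequently,

$$\|v-l\|_0\le C(h)t^{3/2},\qquad\|v\|_{1/2}^2\le\|v\|_0\|v\|_1\le C(h)t^{3/2},$$

and

$$G(\lambda-t)\le G(\lambda)+2(\Lambda f_\lambda,v)+a(v,v)\le G(\lambda)+CRh^{p+1}t+C(h)t^{3/2}.$$

Sum over equal steps from $\lambda=1$ to $\lambda=1/2$ and let $t\to0$ with $h$ fixed. By (4.4), $\mathcal E^2\lesssim Rh^{p+1}$. Choose $\lambda$ for which the projected residual has norm at least $R/2$, and take for $g$ a suitable negative multiple of that projection. ∎

### 4.2. Clustered knots

**Theorem 4.2.** *Assume (H), and let $p\ge1$, $\beta>1$, $h\le h_0$, and $0<\varepsilon\le h^\beta$. With $\mathcal P$ from Lemma 4.1, put*

$$\mathcal T=\{x+j\varepsilon:\ x\in\mathcal P,\ j=0,\dots,p\}.$$

*The best approximation error of $r^\star$ from $V(\mathcal T)$ in $H^{1/2}$ is comparable to $h^{p+1/2}$. The Ritz–Galerkin error satisfies*

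$$\|e\|_k\sim\mu_k\quad(1/2\le k\le p),\qquad\|e'\|_\infty\gtrsim\frac{h^{p+1}}{\varepsilon L}.$$

*If $p=3$ and $0<\alpha\le1$, then also $\|e\|_{C^{2,\alpha}}\gtrsim h^4\varepsilon^{-2-\alpha}/L$.*

*Proof.* Choose $1<\theta<\min\{\beta,p+1/2\}$. Then $\mathcal T$ satisfies (M1) and (M2), so Theorem 3.4 gives the upper bounds. The claim about best approximation follows from (3.4) and (4.1). The clusters are the intervals $T_i=[t_i,t_i+p\varepsilon]$ with $t_i\in\mathcal P$. There are $O(1/h)$ of them, and $|K_i^\pm|\sim h$. The lower bounds take four steps.

(i) *Turning jumps into steps.* Let $v\in S^{-1}(\mathcal P)$ have the pieces $\pi_i^-$ and $\pi_i^+$ to the left and right of $t_i\in\mathcal P$. There is a unique expansion $\pi_i^+-\pi_i^-=\sum_{j=0}^p\alpha_j(x-t_i-j\varepsilon)^p$. Define

$$\mathcal Rv=\pi_i^-+\sum_{j=0}^p\alpha_j(x-t_i-j\varepsilon)_+^p\quad\text{on }T_i,$$

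and $\mathcal Rv=v$ outside the clusters. Then $\mathcal R$ maps $S^{-1}(\mathcal P)$ onto $V(\mathcal T)$. By scaling,

$$|\mathcal Rv-v|+\varepsilon|(\mathcal Rv-v)'|\lesssim\|\pi_i^+-\pi_i^-\|_{L^\infty(T_i)}\quad\text{in }T_i.\tag{4.5}$$

Put $f=\mathcal Rs_0-r^\star$. For $v=s_0$, the two pieces agree at $t_i$. Compare their derivatives with that of the Taylor polynomial of degree $p$ of $r^\star$ at $t_i$. By (4.2) and norm equivalence for polynomials, the right-hand sides of (4.5) have $\ell^2$-norm $O(\varepsilon\mathcal E/h)$. Hence

$$\|f-f_0\|_k\lesssim\varepsilon^{3/2-k}\mathcal E/h\quad(0\le k\le1),\qquad\sum_{i\in\mathcal I}\|f'\|_{L^\infty(U_i)}^2\lesssim\mathcal E^2/h^2.\tag{4.6}$$

In particular, $f$ is flat and $\|f\|_1\lesssim h^p$. Fix $k_0\in(1/2,1)$ with $\beta(3/2-k_0)>1$. By Lemma 2.2 and (4.6),

$$a(f,v)=(\Lambda f_0,v)+O(h^\gamma\mathcal E^2)\quad\text{for Lipschitz }v\text{ with }\|v\|_{1-k_0}\lesssim\mathcal E.\tag{4.7}$$

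(ii) *Steps lower the objective, uniformly in $\varepsilon$.* We claim that

$$D(e)\le a(f,f)-c\,\mathcal E^2/L.\tag{4.8}$$

Take $g$ from (4.3), and put $w=\sigma\mathcal Rg$ with $h\le\sigma\le1/L$. Let $n_i$ be the supremum of $|g|$ on the two elements of $\mathcal P$ adjacent to $t_i$. Then $\sum n_i^2\lesssim\mathcal E^2$. By (4.5) and inverse estimates,

$$|w|\lesssim\sigma n_i\text{ on }U_i,\qquad|w'|\lesssim\sigma n_i/\varepsilon\text{ on }T_i,\qquad|w'|\lesssim\sigma n_i/h\text{ on }K_i^\pm.$$

The variation of $w$ on $U_i$ is thus $O(\sigma n_i)$. This gives $\omega(w,t)^2\lesssim\sigma^2\mathcal E^2t$ for $t\le h$. For $t\ge h$, the same bound follows from $\|w\|_0^2\lesssim\sigma^2\mathcal E^2h$. Therefore

$$[w]^2\lesssim\int_0^\pi\min\{1,\sigma^2\mathcal E^2/t\}\,dt\lesssim L\sigma^2\mathcal E^2.$$

Consider the Lipschitz minorant

$$\underline w(x)=\min_y\big\{w(y)+\tfrac{\kappa_0}2|x-y|\big\}.$$

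Suppose that $\underline w(x)<w(x)$, and let $y$ attain the minimum. Then $\frac{\kappa_0}2|x-y|<w(x)-w(y)\lesssim\mathcal E$. Outside the clusters, $|w'|\le\kappa_0/2$. Hence the arc between $x$ and $y$ meets a cluster $T_i$ on which $|w'|$ exceeds $\kappa_0/2$ somewhere. This implies $\varepsilon\lesssim\sigma n_i$.

Since $\mathcal E=o(h)$, both points lie in $U_i$. It follows that $|x-t_i|\lesssim\sigma n_i$ and $w(x)-\underline w(x)\lesssim\sigma n_i$. Summation gives

$$\|w-\underline w\|_{L^1}\lesssim\sigma^2\mathcal E^2,\qquad\|w-\underline w\|_0^2\lesssim\sigma^3\mathcal E^3.$$

As $|\underline w'|\le1$, the truncation in $[\underline w]$ is inactive. By (2.7),

$$\|\underline w\|_{1/2}^2\lesssim\|\underline w\|_0^2+[w]^2+\|w-\underline w\|_{L^1}\lesssim L\sigma^2\mathcal E^2.$$

Moreover, $\|\underline w-\sigma g\|_0\lesssim(\mathcal E^{1/2}+\varepsilon^{1/2})\mathcal E\lesssim h^{p+1+\gamma}$. By (4.2), (4.3), and (4.7), we obtain $a(f,\underline w)\le(-c\sigma+Ch^\gamma)\mathcal E^2$.

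The function $r^\star+f+w$ lies in $V(\mathcal T)\cap\mathcal U$. Minimality, (2.4), and (3.3) now give

$$D(e)\le D(f+w)\le D(f+\underline w)+C\sigma^2\mathcal E^2\le a(f,f)+(-2c\sigma+CL\sigma^2+Ch^\gamma)\mathcal E^2.$$

Taking $\sigma$ to be a small fixed multiple of $1/L$ proves (4.8).

(iii) *The discrete minimizer has steps.* Put $s=e-f=r_{\mathcal T}-\mathcal Rs_0\in V(\mathcal T)$. By (3.5), (3.9), and Lemma 3.3(i), we have $|\Delta(s)|\lesssim\mathcal E$ and $\|s\|_k\lesssim\mathcal E$ for $k<1/2$. Comparing (3.2) with (4.8) and using (4.7), we find

$$-(\Lambda f_0,s)\gtrsim\mathcal E^2/L.\tag{4.9}$$

Write $s=\mathcal R\bar s$. On $T_i$, the function $\bar s$ is the polynomial continuation of $s|_{K_i^+}$. By (3.7), it satisfies $|\bar s'|\lesssim m_i(s)/h$ there. Hence $|s-\bar s|\lesssim|\Delta_i(s)|+m_i(s)$ on $T_i$, and the jump of $\bar s$ at $t_i$ is $\Delta_i(s)+O(\varepsilon m_i(s)/h)$. Removing these jumps with a piecewise affine function gives

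$$\operatorname{dist}_{L^2}\big(s,S^0(\mathcal P)\big)\lesssim h^{1/2}d(s)+\varepsilon^{1/2}\mathcal E.$$

The residual $\Lambda f_0$ is orthogonal to $S^0(\mathcal P)$ and has norm $O(h^p)$. Thus (4.9) implies $\mathcal E^2/L\lesssim\mathcal E\,d(s)+h^\gamma\mathcal E^2$. We conclude that

$$d(s)\gtrsim\mathcal E/L.\tag{4.10}$$

(iv) *The norms.* Square (3.8), integrate over the squares $Q_i$ from Lemma 3.3, and sum. This gives

$$d(s)^2\log(\delta/\varepsilon)\lesssim\|s\|_{1/2}^2+\mathcal E^2\lesssim\|e\|_{1/2}^2,$$

where we used $\|f\|_{1/2}\lesssim\mathcal E\lesssim\|e\|_{1/2}$. Since $\log(\delta/\varepsilon)\ge(1-\theta/\beta)|\log\varepsilon|$, we obtain $\|e\|_{1/2}\gtrsim\mu_{1/2}$.

For $1/2<k<1$, use (3.8) in (2.2) on the squares $(t_i-\varepsilon,t_i)\times(t_{i+p},t_{i+p}+\varepsilon)$. Then

$$d(s)\,\varepsilon^{1/2-k}\lesssim\|e\|_k+\|f\|_k+\varepsilon^{3/2-k}\mathcal E/h.$$

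As $\|f\|_k\lesssim\mathcal Eh^{1/2-k}$, the last two terms are $O(h^\gamma\mu_k)$. Hence $\|e\|_k\gtrsim\mu_k$.

For $1\le k\le p$, choose $\vartheta$ with $\frac34=\frac23(1-\vartheta)+k\vartheta$. Then

$$\mu_{2/3}^{1-\vartheta}\mu_k^\vartheta=\mu_{3/4}\lesssim\|e\|_{3/4}\le\|e\|_{2/3}^{1-\vartheta}\|e\|_k^\vartheta\lesssim\mu_{2/3}^{1-\vartheta}\|e\|_k^\vartheta,$$

which is the desired bound.

Finally, (3.7) and (4.6) give

$$\sum_{i\in\mathcal I}\|e'-\Delta_i(s)M_i\|_{L^\infty(T_i)}^2\lesssim\mathcal E^2/h^2.$$

By (4.10), this is negligible compared with $d(s)^2/\varepsilon^2$. The mean of $M_i$ on $T_i$ is $1/(p\varepsilon)$, so the means of $e'$ on the clusters have $\ell^2$-norm at least $c\mathcal E/(\varepsilon L)$. As there are $O(1/h)$ clusters, one of these means has modulus at least $ch^{p+1}/(\varepsilon L)$.

For $p=3$, replace the mean by the second difference $e'(t_i)-2e'(t_i+\varepsilon)+e'(t_i+2\varepsilon)$. The corresponding difference of $M_i$ is $-1/(2\varepsilon)$. The same argument shows that one such difference of $e'$ has modulus at least $ch^4/(\varepsilon L)$. Each has modulus at most $\varepsilon^{1+\alpha}\|e\|_{C^{2,\alpha}}$. ∎

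### 4.3. Sharp thresholds and divergence

Theorems 3.4 and 4.2 together prove (1.2). The following thresholds can be read off from it.

**Corollary 4.3.** *Assume (H), fix $1<\theta<p+1/2$ and $\beta>\theta$, and let $h\to0$ with $\varepsilon=\varepsilon(h)\le h^\beta$. The largest error over all meshes satisfying (M1) and (M2)*

(i) *tends to zero in $H^k$, $1/2<k\le p$, if and only if $h^{p+1/2}\varepsilon^{1/2-k}=o(|\log h|)$;*

(ii) *is $O(h^{p+1/2})$ in $H^{1/2}$ if and only if $|\log\varepsilon|=O(|\log h|^2)$;*

(iii) *tends to zero in $H^{1/2}$ if and only if $|\log\varepsilon|=o(h^{-2p-1}|\log h|^2)$.*

The failures also occur for nested trial spaces.

**Corollary 4.4.** *Assume (H). For every $p\ge1$ there are nested spline spaces $V_N=V(\mathcal T_N)$, with union dense in $H^p$, whose unique Ritz–Galerkin solutions $r_N$ satisfy*

$$\|r_N-r^\star\|_\infty\to0,\qquad J(r_N)\to J(r^\star),\qquad\|r_N-r^\star\|_{1/2}\to\infty.$$

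*For $p=3$ there is also a nested dense sequence with element lengths in $[h_N^2,h_N]$, $h_N\to0$, such that $\|r_N-r^\star\|_{C^{2,\alpha}}\to\infty$ for every $\alpha\in(0,1]$. For this sequence, any fixed ball in $C^{2,\alpha}$ contains no solution of (3.1) once $N$ is large.*

*Proof.* Apply Theorem 4.2 recursively with $\beta=2$, $\mathcal Q=\mathcal T_{N-1}$, and $h_N\le\varepsilon_{N-1}$. The spaces are nested. Their union is dense because (3.4) applies to every smooth function.

For the first assertion, take $\varepsilon_N=\exp(-h_N^{-2p-2})$. Then $\mu_{1/2}\ge h_N^{-1/2}/|\log h_N|\to\infty$. The two convergence statements follow from (3.9) and $0\le D(e)\lesssim\mathcal E^2$.

For the second assertion, take $\varepsilon_N=h_N^2$. The $C^{2,\alpha}$-error is then at least $ch_N^{-2\alpha}/|\log h_N|$. ∎

## 5. Concluding remarks

For cubic splines and $\alpha\le1/2$, the spaces of Corollary 4.4 satisfy (V1) and (V2) of [6] with $k=3$. They satisfy the inverse estimate (V3) with some finite constants, and they have the full approximation order in $h$. Only the coupling (V4) between the last two properties is missing. Hence this coupling cannot be dropped from the convergence theory of [6], even for a strictly convex objective whose optimal boundary is a circle. It is nearly sharp for convergence in $X=H^k$, but far stronger than needed for the rate in the energy norm.

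Two questions remain open. First, our upper bounds in $H^k$, $k\ge1/2$, use (M2), which excludes very thin B-splines, and we have not proved them without it. Second, for cubic splines, $X=C^{2,\alpha}$ with $\alpha\le1/2$, and $\varepsilon=h^\beta$, condition (1.1) is sufficient when $\beta<7/(4+2\alpha)$. Theorem 4.2 gives counterexamples when $\beta>8/(4+2\alpha)$. We have not determined the exact exponent for the Hölder norm.
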